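# Exact Monte Carlo Sampling for Interval-Censored Survival Data Using Mixtures of Dirichlet Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ lifetimes are observed only through inspections, and that their distribution is given a mixture of Dirichlet processes prior. Doss and Huffer showed how to draw an exactly iid sample from the posterior when the data are right censored. We give a sampler that is exact for every interval-censored data set, for priors built on a regular parametric family with a bounded parameter set. Suppose that the lifetime density is bounded above and away from zero on the study period, and that each subject is inspected at a bounded number of iid times, or along a Poisson process, with a density or intensity bounded in the same way. Then, with probability tending to one, the expected time per draw is at most $\exp\{(\log n)^C\}$ for an absolute constant $C$. Inspections may be arbitrarily close together, and no smoothness of these densities is needed. A bound is also given for more general inspection processes.

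## 1 Introduction

Let $X_1,\dots,X_n$ be iid lifetimes from a distribution $F$, and suppose that each $X_i$ is known only to lie in a set $A_i$. If a subject is examined at a sequence of visits, $A_i$ is the gap between two visits, or a half-line. A common prior for $F$ is a mixture of Dirichlet processes (Ferguson 1973, Antoniak 1974) centered on a parametric family $H_\theta$, $\theta\in\Theta$.

For right-censored data the posterior is tractable. Susarla and Van Ryzin (1976) found its mean under a single Dirichlet process. Doss and Huffer (2003) showed that sequential importance sampling can be arranged to have constant weights, so that it gives exactly iid draws under a mixture. Their argument requires any two of the $A_i$ to be nested or disjoint.

Intervals produced by inspections overlap without being nested. The usual methods for them are Gibbs sampling (Kuo and Smith 1992, Doss 1994) and importance sampling with unequal weights (Doss and Huffer 2003). Zhou (2004) gave an explicit formula for the posterior mean. Christensen (2024) developed an importance sampler for left- and right-censored data, and Mukhopadhyay and Bhattacharya (2012) studied perfect simulation for Dirichlet process mixtures. For a related counting problem, Loots (2026) has an exact recurrence whose cost is exponential in the number of classes of simultaneously open intervals. Exactness alone is easy to achieve, since one can simulate from the prior until $X_i\in A_i$ for all $i$, but this typically takes time exponential in $n$. We know of no published exact sampler with a subexponential time bound even when each subject has two independent uniform inspections.

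The purpose of this paper is to give a sampler that is always exact and that runs in quasi-polynomial time on typical inspection data. The sampler does not know how the data were generated, and it remains exact if the inspection model is wrong. We do not require a minimum gap between inspections. The case without such a gap is the harder one in the theory of interval censoring, because the information kernel is singular on the diagonal (compare Geskus and Groeneboom 1997 and 1999). Running times that hold with high probability over the data were obtained for other nonparametric posteriors by Nickl and Wang (2020). Their method uses local log-concavity, which is not available for Dirichlet distributions with small parameters.

Section 2 states the result, constructs the sampler, and bounds its running time on any data set by a computable index of the data. Section 3 shows that the index is small under random inspection.

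## 2 The Algorithm

The prior is

$$\theta\sim\nu,\qquad F\mid\theta\sim\mathcal D_{\alpha_\theta},\qquad \alpha_\theta=MH_\theta .$$

We scale time so that the study period is $[0,1]$. The data are intervals $A_i=(L_i,R_i]$ whose finite endpoints lie in $(0,1)$. An interval is *left censored* if only $R_i$ is finite, *right censored* if only $L_i$ is finite, and *two-sided* if both are. We allow $A_i=\mathbb R$, and by adding such intervals we may assume $n\ge2^{12}$. The log likelihood of a distribution $G$ is $\ell(G)=\sum_i\log G(A_i)$.

We wish to sample from $\mathcal L_{\rm data}(\theta,\mathbf X)$, the law of $\theta$ and $\mathbf X=(X_1,\dots,X_n)$ given that $X_i\in A_i$ for all $i$. Given such a draw, $F$ is a Dirichlet process with parameter $\alpha_\theta+\sum_i\delta_{X_i}$. We assume the following about the prior.

**(P)** $\Theta$ is a bounded subset of a Euclidean space. There is a constant $a$ such that every interval $B=(s,t]$ with finite endpoints in $(0,1)$ satisfies
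$$H_\theta(B)\ge |B\cap[0,1]|/a,\qquad |\log H_\theta(B)-\log H_{\theta'}(B)|\le a|\theta-\theta'| .$$
Here $s=-\infty$ and $t=\infty$ are allowed.

This covers a single Dirichlet process whose base density is bounded below on $[0,1]$. It also covers exponential distributions with rate in a compact subset of $(0,\infty)$.

Running times count real arithmetic operations and comparisons. Unit cost is charged for elementary functions, for uniform random numbers, and for evaluating or sampling $H_\theta$ on an interval or $\nu$ on a cube. Singular value decompositions are charged polynomial cost.

The bound on the running time refers to the following model. Subjects are iid. Each has a lifetime with distribution $F_0$ and an independent finite set of inspection times in $(0,1)$. These times cut the line into intervals, and we observe the one containing the lifetime. Let $\lambda_-$ and $\lambda_+$ be the intensities of the first and last inspection. Let $\lambda(s,t)$ be the intensity of pairs $s<t$ of consecutive inspections.

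**(D1)** On $[0,1]$, $F_0$ has a density bounded above and away from zero.

**(D2)** The intensities $\lambda_-,\lambda_+,\lambda$ exist and are bounded, and $\lambda_-+\lambda_+$ is bounded away from zero.

The distribution $F_0$ may have mass outside $[0,1]$.

Call dyadic intervals $J<J'$ of a common length $u$ a *distant pair* if they are not adjacent but their parents are. The gap between them is then $u$ or $2u$. Every point $(s,t)$ with $0\le s<t<1$ lies in $J\times J'$ for exactly one distant pair. Let $\rho_n$ be the least positive integer such that, on each such square, $\lambda$ is uniformly within $1/n$ of a sum of $\rho_n$ products $f(s)g(t)$ of bounded measurable functions.

**Theorem 1** *Assume (P). There is an algorithm with the following properties.*

*(a) For every data set of the form above, it returns an exact draw from $\mathcal L_{\rm data}(\theta,\mathbf X)$. Independent runs give an iid sample.*

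*(b) Suppose that the data follow the inspection model, with (D1), (D2) and $\rho_n<\infty$. Then for every $A>0$, with probability $1-O(n^{-A})$ over the data, its expected running time is at most $\exp\{(\rho_n\log n)^C\}$. Here $C$ is an absolute constant.*

**Corollary 1** *Under (P) and (D1), the bound in (b) is $\exp\{(\log n)^{C'}\}$, with $C'$ absolute, in each of these cases.*

1. *Each subject has $K\ge1$ iid inspection times, with a density $g$ bounded above and away from zero on $[0,1]$. The number $K$ may be a bounded random variable independent of the times.*
2. *The inspections form a Poisson process with intensity $g$ bounded above and away from zero on $[0,1]$.*
3. *(D2) holds, and $\lambda$ extends analytically to a neighborhood of the triangle $0\le s\le t\le1$.*

*Proof.* Put $\Gamma(t)=\int_0^tg$. In the first case, for fixed $K$,
$$\lambda(s,t)=K(K-1)g(s)g(t)\{1-\Gamma(t)+\Gamma(s)\}^{K-2},\qquad \lambda_-+\lambda_+=Kg\{(1-\Gamma)^{K-1}+\Gamma^{K-1}\}.$$
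In the second, $\lambda(s,t)=g(s)e^{\Gamma(s)}g(t)e^{-\Gamma(t)}$, $\lambda_-=ge^{-\Gamma}$ and $\lambda_+\le g$. In both, (D2) holds and $\rho_n$ is bounded. In the third case, Taylor expansion on a bounded number of small squares gives $\rho_n=O(\log n)$. ∎

The rest of this section proves part (a), together with a time bound valid for every data set.

### 2.1 A Discrete Problem Based on the Pólya Urn Scheme

Let $\epsilon$ be the power of two in $[n^{-1/3},2n^{-1/3})$. The *grid* $t_1<\dots<t_k$ consists of the finite endpoints of the data and the multiples of $\epsilon^3$ in $(0,1)$, so $k\le3n$. It cuts the line into *cells* $B_1=(-\infty,t_1],\dots,B_{k+1}=(t_k,\infty)$. We represent $B_1$ by the point $0$, $B_{k+1}$ by the point $2$, and every other cell by its right endpoint.

Let $N=2n\lceil M+n\rceil$. A *path* is a distribution function $G$ that gives mass $n_j/N$ to the representative of $B_j$, with integers $n_j$. The cell counts of $N$ draws from the urn with parameter $\alpha_\theta$ (Blackwell and MacQueen 1973) have law

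$$P_\theta(G)=\frac{N!}{(M)_N}\prod_j a_j(n_j),\qquad a_j(x)=\frac{(\alpha_\theta(B_j))_x}{x!},\tag{2.1}$$

where $(c)_x$ is the rising factorial.

Using cubes, partition $\Theta$ into $n_\Theta$ sets $\Theta_q$ of diameter at most $1/(aN)$, with $n_\Theta$ polynomial in $n$. Choose $\theta_q\in\Theta_q$. The rising factorials in the $a_j$ contain $N$ factors in all, so (P) gives $e^{-1}\le P_\theta/P_{\theta_q}\le e$ on $\Theta_q$. Define the probability distribution

$$\mu(q,G)\propto\nu(\Theta_q)P_{\theta_q}(G)e^{\ell(G)}.\tag{2.2}$$

**Lemma 1** *An exact draw from $\mathcal L_{\rm data}(\theta,\mathbf X)$ can be obtained from a bounded expected number of draws from $\mu$, with polynomial additional work.*

*Proof.* Draw $(q,G)$ from $\mu$, and draw $\theta$ from $\nu$ restricted to $\Theta_q$. Accept with probability $P_\theta(G)/\{eP_{\theta_q}(G)\}\ge e^{-2}$. Then generate urn draws $Y_1,\dots,Y_N$ conditionally on their cell counts. This is done by running a separate urn in each cell and permuting the results at random. The law of $(\theta,\mathbf Y)$ is now its prior law tilted by $\prod_iG(A_i)$.

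For each $i$, choose $s_i$ uniformly among the indices $s$ with $Y_s\in A_i$. The law of $(\theta,\mathbf Y,\mathbf s)$ is proportional to the prior times $N^{-n}\prod_iI(Y_{s_i}\in A_i)$. If the $s_i$ are distinct, return $\theta$ and $X_i=Y_{s_i}$; otherwise start again. By exchangeability, the returned value has the posterior law.

Let $Z$ be the prior probability of the data, and let $Z_N$ be the prior mean of $e^{\ell(G)}$. Given $(\theta,\mathbf Y)$, the next $n$ urn draws fall in $A_1,\dots,A_n$ with probability at least
$$\prod_i\frac{NG(A_i)}{N+M+n}\ge e^{-1/2}e^{\ell(G)}.$$
Thus $Z\ge e^{-1/2}Z_N$. The $s_i$ are distinct with probability $(Z/Z_N)\prod_{i<n}(1-i/N)\ge1/3$. ∎

Matching exchangeable draws to censoring sets is also the basis of the method of Christensen (2024). If no interval is two-sided, then for each $q$ the law (2.2) is a Markov chain along the grid, and it can be sampled in polynomial time. The difficulty comes from the two-sided intervals, each of which couples two grid points.

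### 2.2 A Recursive Rejection Scheme

The next lemma handles couplings that can be approximated by functions of additive statistics. It combines divide-and-conquer rejection (Arratia and DeSalvo 2016) with reweighting to a flat histogram (Berg and Neuhaus 1992). Gore et al. (1997) use a recursion of logarithmic depth in a similar way.

Consider a nonnegative weight, not identically zero, on sequences $x=(x_0,\dots,x_m)$ of states from a finite set, where $m\ge2$:

$$w(x)=\prod_{j=1}^m w_j(x_{j-1},x_j)\prod_\gamma\Phi_\gamma(x).$$

Each $\Phi_\gamma$ depends only on the $x_j$ with $j$ in a subinterval of $\{1,\dots,m\}$, called its *span*. An *additive statistic* is a sum $\sum_j\sigma_j(x_j)$ over the span, possibly vector valued.

**Lemma 2** *Suppose that for each $\gamma$ we have an additive statistic $\sigma_\gamma$ and a function $\bar\Phi_\gamma$ such that*

$$e^{-W}\bar\Phi_\gamma(\sigma_\gamma(x))\le\Phi_\gamma(x)\le\bar\Phi_\gamma(\sigma_\gamma(x))\tag{2.3}$$

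*whenever the factors $w_j$ are positive throughout the span. Suppose that each index is in at most $D\ge1$ spans. Suppose also that $e^W$ bounds $m$, the number of states, the number of values of any partial sum of a $\sigma_\gamma$, and the cost of evaluating each of these functions. Then one can sample exactly from the law proportional to $w$ in expected time $\exp\{O(DW\log m)\}$.*

*Proof.* Split $\{1,\dots,m\}$ along a balanced binary tree. For a node $v=\{a+1,\dots,b\}$, let $w_v(x_a,\dots,x_b)$ be the product of the $w_j$ with $j\in v$ and the $\Phi_\gamma$ with span inside $v$.

The *type* of such a sequence records $x_a$, $x_b$, and the partial sums over $v$ of those $\sigma_\gamma$ whose spans meet $v$ without being contained in it. At the root we use a single type. A type is *feasible* if it has positive total weight.

For a sufficiently large $Q=e^{O(DW)}$, each node has at most $Q$ types. When sequences $x',x''$ at the two children are joined, their types $\tau',\tau''$ determine the type $\tau$ at the parent. The parent's weight is the product of the children's weights and a factor $\Psi(x',x'')$, which includes the indicator that the shared states agree. By (2.3),
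$$\bar\Psi(\tau',\tau'')/Q\le\Psi(x',x'')\le\bar\Psi(\tau',\tau'')$$
for a computable $\bar\Psi$, whenever both children have positive weight. In particular the feasible types can be listed recursively.

Working upward, we construct a positive table $T_v$ on the feasible types and a routine for $v$. The routine may fail, but conditionally on success its output has law proportional to $w_v/T_v(\tau)$. Call $v$ *good* if the routine returns every feasible type with probability at least $1/(8Q)$. At a leaf, enumeration gives a good routine.

At an internal node with children $v',v''$, let $b(\tau)$ be the maximum of $\bar\Psi(\tau',\tau'')T_{v'}(\tau')T_{v''}(\tau'')$ over feasible pairs that produce $\tau$. A *trial* calls both children. If both succeed, it retains the joined sequence with probability
$$\Psi(x',x'')T_{v'}(\tau')T_{v''}(\tau'')/b(\tau).$$
A retained sequence has law proportional to $w_v/b(\tau)$. Let $p(\tau)$ be the probability that a trial retains type $\tau$. If both children are good, the maximizing pair shows that $p(\tau)\ge p_0=1/(64Q^3)$.

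Run $Q^5$ preliminary trials. Let $\hat p(\tau)$ be the larger of $p_0$ and the observed frequency of $\tau$, and put $T_v=b\hat p$. The routine for $v$ makes up to $Q^5$ fresh trials, accepts a retained sequence with probability $p_0/\hat p(\tau)$, and returns the first accepted one. Its output has the required law whatever the values of $\hat p$.

If the children are good, Chernoff's bound shows that all the $\hat p(\tau)$ are within a factor of two of $p(\tau)$, except with probability at most $2Qe^{-cQ^2}$. Each feasible type is then accepted in a given trial with probability in $[p_0/2,2p_0]$. The routine succeeds with probability at least $1/2$, so $v$ is good.

Thus, with probability bounded away from zero, all nodes are good and a call to the root succeeds. If that call fails, we rebuild all tables and repeat. The root has one type, so every output is exact. One repetition costs $Q^{O(\log m)}$. ∎

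### 2.3 A Reference Distribution and an Index of the Data

Divide $[0,1)$ into *blocks*. The *interior blocks* are the intervals $[j\epsilon,(j+1)\epsilon)$ contained in $[\epsilon,1-\epsilon)$. The *end blocks* are
$$[0,\epsilon^3),\ [\epsilon^3,2\epsilon^3),\ [2\epsilon^3,4\epsilon^3),\ \dots,\ [\epsilon/2,\epsilon)$$
and their mirror images near $1$, also taken closed on the left. Give block $I$ the tolerance
$$\epsilon_I=(\epsilon^3/|I|)^{1/2}\in[\epsilon,1].$$
The tolerance grows near the ends because monotonicity constrains $F$ from only one side there. For a two-sided $A_i$, let $\epsilon(A_i)$ be the larger tolerance of the blocks containing its endpoints.

Compute a distribution $\hat F$ on the cell representatives with $\ell(\hat F)\ge\sup\ell-1$. The EM algorithm of Turnbull (1976), started from equal masses, does this in $\lceil n\log(k+1)\rceil$ steps. Indeed, if $p^*$ is a maximizer and $p^t$ are the iterates, Jensen's inequality gives
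$$\ell(p^*)-\ell(p^t)\le n\sum_jp_j^*\log(p_j^{t+1}/p_j^t),$$
and the right side telescopes (Csiszár and Tusnády 1984).

On $[j\epsilon,(j+1)\epsilon)$, let $\tilde F$ equal the value of $\hat F$ at the point of $[\epsilon,1-2\epsilon]$ nearest to $j\epsilon$. Form a path $F^*$ as follows.

1. Distribute $N-n-2$ units so that the cumulative counts on the grid are $\lfloor(N-n-2)\tilde F\rfloor$.
2. Add one unit to the first cell.
3. For each two-sided $A_i$ that still has no mass, add one unit to the cell ending at $R_i$.
4. Put the remaining units in the last cell.

Then $F^*(A_i)\ge1/N$ for all $i$, and $|F^*-\tilde F|\le\epsilon$ on $[0,1)$.

Call a two-sided $A_i$ *short* if $F^*(A_i)<\epsilon(A_i)$, and put $\omega_i=1/\max\{F^*(A_i),\epsilon(A_i)\}$. For an interval $J$ on which $0<F^*+z<1$, define the score

$$S_z(J)=\sum_{\text{two-sided}}\omega_i\{I_J(R_i)-I_J(L_i)\}+\sum_{\text{left cens.}}\frac{I_J(R_i)}{F^*(R_i)+z}-\sum_{\text{right cens.}}\frac{I_J(L_i)}{1-F^*(L_i)-z},\tag{2.4}$$

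where $I_J$ is the indicator of $J$. The score is nonincreasing in $z$.

The *index* of the data is the smallest power of two $\kappa\ge M+\log(Nn_\Theta)$ for which the following hold.

**(K1)** $F^*(A_i)\ge e^{-\kappa}$ for all $i$, and for $0\le s<t\le1$,
$$(t-s)/\kappa-\kappa\epsilon\le F^*(t)-F^*(s)\le\kappa(t-s+\epsilon).$$

**(K2)** Each block contains at most $\kappa$ endpoints of short intervals.

**(K3)** For each block $I$, interval $J\subset I$, power of two $z\ge\kappa\epsilon$, and sign such that $0<F^*\pm z<1$ on $J$,
$$\pm S_{\pm z}(J)\le\kappa/\epsilon_I+\kappa/z-n|J|z/\kappa .$$

**(K4)** $\alpha_{\theta_q}(B_j)\ge e^{-\kappa}$ for all $q,j$, and each block meets at most $\kappa$ cells of positive $F^*$ mass.

**(K5)** Each interval of length $\epsilon^3$ contains at most $\kappa$ endpoints. Each interval of length $v\ge\epsilon$ contains at most $\kappa nv^3$ two-sided intervals $A_i$.

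**(K6)** Let $J,J'$ be a distant pair of length $u\ge\epsilon$. Let $P\subset J$ and $P'\subset J'$ be dyadic intervals, cut into dyadic pieces of lengths $h,h'\ge\epsilon^3$ respectively. Consider the matrix that counts the points $(L_i,R_i)$ in the resulting rectangles. It is within
$$\kappa\left\{1+\sqrt{nu(h|P'|+h'|P|)}\right\}$$
in operator norm of a matrix of rank at most $\kappa$.

For each $\kappa$ these conditions reduce to polynomially many computable inequalities. For any data set they hold once $\kappa$ is large enough.

In the rest of Section 2, $C$ denotes an absolute constant that may change from line to line, and $x\preceq y$ means $x\le\kappa^Cy$. In particular $M\preceq1$ and $\log N\preceq1$.

### 2.4 Concentration in a Band

For $r\ge1$, define the band
$$\Omega_r=\{G:\ |G-F^*|\le r\epsilon_I\text{ on every block }I\}.$$
We show that a distribution outside the band gains likelihood when it is truncated toward $F^*$. The truncation, and the choice of its level, follow the method of De Giorgi (1957).

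Write $\Delta=G-F^*$. Let $G_y$ be the pointwise median of $F^*-y$, $G$ and $F^*+y$, which is again a distribution function. Let $m(y)$ be the number of blocks on which $\sup|\Delta|>y$.

**Lemma 3** *There is an absolute constant $C_1\ge1$ with the following property. Let $F^*$ be any distribution function satisfying (K1)–(K3), for a power of two $\kappa\ge\log N$, and let $r\ge\kappa^{C_1}$. If $G\notin\Omega_r$ has finite support and $\ell(G)>-\infty$, then there is a positive multiple $y$ of $1/N$ with $m(y)\ge1$ and*
$$\ell(G)\le\ell(G_y)-\kappa^{-C_1}r^2m(y).$$

*Proof.* Fix $y\ge\kappa\epsilon$, and put
$$m=m(y),\qquad U_I=\sup_I(|\Delta|-y)_+,\qquad E=\sum_I(U_I/\epsilon_I)^2.$$
We first prove that

$$\ell(G)-\ell(G_y)\le\kappa^Cm-\kappa^{-C}E.\tag{2.5}$$

For every $z\ge0$, $G_z(A_i)$ lies between $F^*(A_i)$ and $G(A_i)$, and $G_1=G$. Let $\chi_z=\operatorname{sign}(\Delta)I(|\Delta|>z)$, with $\chi_z(\pm\infty)=0$. For almost every $z$,
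$$\frac{d}{dz}\log G_z(A_i)=\frac{\chi_z(R_i)-\chi_z(L_i)}{G_z(A_i)}.$$

Suppose that $A_i$ is two-sided. If $\Delta(R_i)\ge\Delta(L_i)$, the numerator is nonnegative and $G_z(A_i)\ge F^*(A_i)$. Otherwise both inequalities are reversed. Hence the derivative is at most $\omega_i$ times the numerator, unless $A_i$ is short and $\Delta(R_i)>\Delta(L_i)$. In that case the whole increase $\log G(A_i)-\log G_y(A_i)$ is at most $\kappa$ by (K1). It vanishes unless an endpoint lies in a block with $U_I>0$.

For one-sided intervals the denominators are exactly those of (2.4). Therefore, by (K2),

$$\ell(G)-\ell(G_y)\le\kappa^2m+\int_y^1\sum_{I,\pm}\sum_J\{\pm S_{\pm z}(J)\}\,dz,\tag{2.6}$$

where $J$ runs over the components of $I\cap\{\pm\Delta>z\}$. Round $z$ down to a power of two. By (K3) and the monotonicity of the score, each summand is at most
$$\kappa/\epsilon_I+2\kappa/z-n|J|z/(2\kappa).$$

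Block $I$ has no components when $z\ge y+U_I$. Otherwise their number is at most two plus the number of downcrossings of the levels $\pm z$ by $\Delta$ in $I$. The integral of the number of downcrossings over $z$ is at most the negative variation of $\Delta$ on $I$, which is at most $2\kappa\epsilon$ by (K1). So the positive terms contribute to (2.6) an amount
$$\preceq\sum_{I:U_I>0}(1+U_I/\epsilon_I)\le m+\sqrt{mE}.$$
The negative terms contribute at most $-V/(4\kappa)$, where $V=n\int_0^1(|\Delta|-y)_+^2$.

Now let $I$ be a block with $U_I>0$, other than the first and last. By monotonicity of $G$ and (K1), we have $|\Delta|-y\ge U_I-3\kappa\epsilon$ throughout a neighboring block. This is the next block if the supremum comes from positive values of $\Delta$, and the previous block otherwise. Its length is at least $|I|/2$. Also $(U_I/\epsilon_I)^2\le n|I|U_I^2$, and the first and last blocks have $U_I/\epsilon_I\le1$. Summing gives $E\preceq V+m$. Absorbing the term $\sqrt{mE}$ by the arithmetic-geometric mean inequality proves (2.5).

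It remains to choose $y$. Let $s=\lceil\log_2n\rceil+2$, and take a multiple $y_1$ of $1/N$ in $[r\epsilon/(4s),r\epsilon/(2s)]$. For large $C_1$ we have $y_1\ge\kappa\epsilon$. Since $G\notin\Omega_r$, we have $m(sy_1)\ge1$. There are at most $n$ blocks, so some $y=jy_1$ with $1\le j<s$ satisfies $m(y)\le2m(y+y_1)$.

At this level, a block on which $G$ leaves the band contributes at least $r^2/4$ to $E$. Each interior block counted by $m(y+y_1)$ contributes at least $(r/4s)^2$, and there are only $O(\log n)$ end blocks. Hence $r^2m(y)\preceq E$. The lemma follows from (2.5) when $C_1$ is large. ∎

**Lemma 4** *There is an absolute constant $C_2\ge1$ such that, for $r\ge\kappa^{C_2}$,*
$$\mu(G\notin\Omega_r)\le\exp(-\kappa^{-C_2}r^2).$$

*Proof.* Fix $q$. For each path $G\notin\Omega_r$ of positive likelihood, choose $y$ by Lemma 3. Then $G'=G_y$ is a path. Let $m=m(y)$, and let $O$ be the set of grid points where $|\Delta|>y$. The paths $G$ and $G'$ agree at the other grid points.

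Call a cell *affected* if it has an endpoint in $O$. By (K4), at most $\kappa m$ affected cells have positive $F^*$ mass.

Split $O$ into maximal runs of consecutive grid points on which $\Delta$ has constant sign. A positive run is followed by a cell across which $\Delta$ decreases, and a negative run is preceded by one. Such a cell has positive $F^*$ mass, so there are at most $2\kappa m$ runs. For given $m$ there are therefore at most $\exp(\kappa^Cm)$ possible sets $O$.

Within a run, $G'$ has the same increments as $F^*$. Hence $G'$ charges at most $5\kappa m$ affected cells.

In (2.1) we have $a_j(0)=1$, and $a_j(x)\ge e^{-\kappa}/N$ for $1\le x\le N$. Moreover,
$$\sum_{x=0}^Na_j(x)=\prod_{i=1}^N\left(1+\frac{\alpha_{\theta_q}(B_j)}i\right)\le(eN)^{\alpha_{\theta_q}(B_j)}.$$
So the paths $G$ that lead to a given triple $(G',O,m)$ have total prior probability at most
$$P_{\theta_q}(G')(eN)^M(Ne^\kappa)^{5\kappa m}\le P_{\theta_q}(G')\exp(\kappa^Cm).$$
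Apply Lemma 3 and sum over $G'$, $O$ and $m$. This gives
$$\mu(G\notin\Omega_r\mid q)\le\sum_{m\ge1}\exp\{(\kappa^C-\kappa^{-C_1}r^2)m\},$$
which proves the lemma for large $C_2$. ∎

### 2.5 Sampling Within a Band

The next lemma bounds the cost of sampling within $\Omega_r$. Its exponent grows like $r^{3/2}$, more slowly than the exponent $r^2$ of Lemma 4. This difference will allow us to remove the band. Grouping intervals by distant pairs, and expanding the logarithm on each group, is borrowed from the fast multipole method (Greengard and Rokhlin 1987).

**Lemma 5** *Let $r\ge2$ and $c_0,c_1\ge0$. Multiply $\mu$ by $c_0$ on $\Omega_{r/2}$, by $c_1$ on $\Omega_r\setminus\Omega_{r/2}$, and by zero elsewhere. If the resulting measure is nonzero, its normalization can be sampled exactly in expected time $\exp(\kappa^Cr^{3/2})$.*

*Proof.* We apply Lemma 2. The state at $t_j$ contains $q$ and $G(t_j)$, and we add end states at which $G$ equals $0$ and $1$. The factors $w_j$ contain the prior weights and the one-sided likelihood terms. They also enforce monotonicity, the band $\Omega_r$, and constancy of $q$. The multiplier $c_0$ or $c_1$ is an exact function of one additive statistic, the number of grid points at which $G$ violates the band $\Omega_{r/2}$.

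It remains to group the two-sided intervals. Put $u_0=4\kappa(r+\kappa)\epsilon$. Call $A_i$ *near* if the distant pair containing $(L_i,R_i)$ has length less than $u_0$, and *far* otherwise.

*Near intervals.* Take a balanced binary tree on the grid, and group the near intervals by the node at which their endpoints are separated. Each grid point lies in the spans of $O(\log n)$ groups. The members of a group have lengths less than $4u_0$, and there is a grid point $c$ with $L_i\le c<R_i$ for all of them. By (K5), the group has $\preceq r^3$ members.

Enlarge the states along the span to carry a copy of $G(c)$, with consistency enforced by the $w_j$. Doing this for all groups multiplies the number of states by $N^{O(\log n)}$.

Write $G(A_i)=x_i+y_i$, where $x_i=G(c)-G(L_i)$ and $y_i=G(R_i)-G(c)$. Round the nonzero $x_i$ and $y_i$ up to integer powers of $\exp(r^{-3/2})$. There are $\preceq r^{3/2}$ possible rounded values. As additive statistics, record how many of the $x_i$, and how many of the $y_i$, take each value.

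Since $x_i$ is monotone in $L_i$ and $y_i$ is monotone in $R_i$, these counts determine every rounded value. They therefore determine $\prod_iG(A_i)$ within a factor $\exp(\kappa^Cr^{3/2})$, and they determine exactly whether it vanishes. This is (2.3).

*Far intervals.* Group these by their distant pair $J,J'$, of length $u\ge u_0$. Again each grid point lies in $O(\log n)$ spans. Let $c$ be the midpoint of the gap between $J$ and $J'$. For $s\in J$ and $t\in J'$, put
$$x(s)=F^*(c)-G(s),\qquad y(t)=G(t)-F^*(c),\qquad d=u/(4\kappa).$$
The facing ends of $J$ and $J'$ lie in interior blocks. The band, (K1) and monotonicity therefore give $x,y\ge d$. With $\xi=(x-d)/(x+d)$ and $\eta=(y-d)/(y+d)$, we have

$$\log(x+y)=\log(x+d)+\log(y+d)-\log(2d)-\sum_{j\ge1}\frac{\xi^j\eta^j}{j}.\tag{2.7}$$

If $J$ does not touch $0$, then $x\preceq u$. If $J'$ does not touch $1$, then $y\preceq u$. If both touch, then $u=1/4$. In every case $\xi\eta\le1-\kappa^{-C}$, so we can truncate the series after $\preceq1$ terms, with error at most $1/n$.

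Fix a retained $j$. Let $\xi_*,\eta_*$ be the values of $\xi,\eta$ when $G=F^*$, and put
$$f=\xi^j-\xi_*^j,\qquad g=\eta^j-\eta_*^j .$$
Then $\sum_i\xi(L_i)^j\eta(R_i)^j$ is an additive statistic plus $\sum_if(L_i)g(R_i)$. The first three terms of (2.7) also sum to an additive statistic. Each of $f,g$ is a difference of monotone functions with values in $[0,1]$, so it is bounded by $1$ and has variation at most $2$.

If $J$ touches $0$, cut it into $[0,\epsilon^3),[\epsilon^3,2\epsilon^3),\dots,[u/2,u)$; otherwise leave it whole. Treat $J'$ symmetrically. Each piece $P$ is dyadic, and is either an end block or a union of interior blocks. So it has a single tolerance $\epsilon_P$. The Lipschitz constant of $\xi^j$ as a function of $x\ge d$ is $\preceq1/u$. Hence, for pieces $P\subset J$ and $P'\subset J'$,

$$p:=\sup_P|f|\preceq r\epsilon_P/u,\qquad p':=\sup_{P'}|g|\preceq r\epsilon_{P'}/u.\tag{2.8}$$

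Consider the part of $\sum_if(L_i)g(R_i)$ coming from $P\times P'$. On each dyadic interval of length $\epsilon^3$, replace $f$ and $g$ by their values at its left end. By (K5), this changes the sum by at most $4\kappa$.

Now take the Haar expansion $f=\sum_hf_h$ on $P$. Here $f_h$ is the difference between the dyadic averages of $f$ at lengths $h$ and $2h$, and the top term is the mean of $f$. Regard $f_h$ as a vector with $|P|/h$ entries. The entries are at most $2p$ in absolute value, and their absolute sum is at most $4$. Thus its Euclidean norm satisfies
$$\|f_h\|\le C\min\{\sqrt p,\ p\sqrt{|P|/h}\}.$$
The corresponding bound holds for $g_{h'}$.

The sum under consideration is $\sum_{h,h'}f_h^{\mathsf T}\mathbf A_{hh'}g_{h'}$, where the $\mathbf A_{hh'}$ are the count matrices of (K6). Replace each matrix by its best approximation of rank at most $\kappa$. The result is a quadratic function of $\preceq1$ linear functionals of $f$ and $g$, and these functionals are additive statistics. By (K6), the error is

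$$\preceq1+\sqrt{nu|P||P'|}\,\left(p\sqrt{p'}+p'\sqrt p\right).\tag{2.9}$$

By symmetry it suffices to bound the term containing $p\sqrt{p'}$. From (2.8),
$$\sqrt{nu|P||P'|}\;p\preceq r\sqrt{|P'|/u}\,\sqrt{n|P|}\,\epsilon_P .$$

- If $P$ is an end block, then $n|P|\epsilon_P^2\le8$, so the right side is $\preceq r$.
- If $P$ is interior, the right side is $\preceq r\sqrt{|P'|/\epsilon}$. This is at most $r$ when $P'$ is an end block.
- If both are interior, we also have $\sqrt{p'}\preceq\sqrt{r\epsilon/u}$, and the term is $\preceq r^{3/2}$.

So (2.9) is $\preceq r^{3/2}$. There are $\preceq1$ choices of $(j,P,P')$. Hence the log likelihood of the group is within $\kappa^Cr^{3/2}$ of a quadratic function of $\preceq1$ additive statistics.

The coefficients of this function and the summands of these statistics are at most $\exp(\kappa^C)$ in absolute value. Rounding each summand to $\preceq1$ binary places changes the function by at most $1$, and leaves $\exp(\kappa^C)$ possible partial sums. This gives (2.3).

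Lemma 2 now applies with $D=O(\log n)$ and $W\preceq r^{3/2}$. ∎

### 2.6 Removing the Band

We use the following result of Huber (2016). Given independent flips of a coin with unknown success probability $b\le1/4$, one can generate an exact flip with success probability $2b$. The expected number of flips used is bounded by an absolute constant.

**Proposition 1** *Under (P), for every data set with index $\kappa$, one can draw exactly from $\mathcal L_{\rm data}(\theta,\mathbf X)$ in expected time $\exp(\kappa^C)$.*

*Proof.* By Lemma 1 it suffices to sample from $\mu$. Put $r_j=2^j\kappa^{C_2}$, and let $j^*$ be the first $j\ge0$ with $r_j\epsilon\ge1$. The band $\Omega_{r_{j^*}}$ contains every path. For $1\le j\le j^*$, Lemma 4 gives
$$p_j:=\mu(G\notin\Omega_{r_{j-1}}\mid G\in\Omega_{r_j})\le\beta_j:=\exp(-\kappa^{-C_2}r_{j-1}^2)\le1/8.$$

For $j=j^*,j^*-1,\dots,1$ in turn, flip a coin with success probability $p_j$. At the first success, return a fresh draw from $\mu$ conditioned on $\Omega_{r_j}\setminus\Omega_{r_{j-1}}$. If there is no success, return a draw from $\mu$ conditioned on $\Omega_{r_0}$. The output has law $\mu$, and Lemma 5 supplies these draws.

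We must flip the $p_j$ coin while only rarely calling the sampler for $\Omega_{r_j}$. Put $\zeta=8\beta_j$, and apply Lemma 5 with $r=r_j$, $c_0=\zeta$ and $c_1=1$. A draw falls outside $\Omega_{r_{j-1}}$ with probability
$$b=\frac{p_j}{p_j+\zeta(1-p_j)}\le\frac14 .$$
Solving for $p_j$ gives
$$p_j=\frac{\zeta b}{1-(1-\zeta)b}=\zeta\sum_{l\ge1}2^{-l}(1-\zeta)^{l-1}(2b)^l .$$
With probability $1-\zeta$, therefore, declare failure at once. Otherwise choose $l$ with probability $2^{-l}$. Declare success if $l-1$ coins of probability $1-\zeta$ and $l$ coins of probability $2b$ all succeed. This produces an exact $p_j$ coin with $O(\beta_j)$ expected calls to the sampler.

The total expected time is at most
$$\exp(\kappa^Cr_0^{3/2})+C\sum_{j=1}^{j^*}\exp\left(\kappa^Cr_j^{3/2}-\tfrac14\kappa^{-C_2}r_j^2\right).$$
Each exponent is bounded above by a fixed power of $\kappa$, and $j^*=O(\log n)$. The cost of computing $F^*$ and $\kappa$ is within the same bound. ∎

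## 3 Performance of the Algorithm

Proposition 1 proves Theorem 1(a). Part (b) follows from it and the next result.

**Proposition 2** *Under the assumptions of Theorem 1(b), there is an absolute constant $C$ such that, for every $A>0$, the index is at most $(\rho_n\log n)^C$ with probability $1-O(n^{-A})$.*

*Proof.* Here $\lesssim$ and $O(\cdot)$ hide constants that depend on the model and the prior. For large $n$ these are absorbed by a factor $\log n$. Put $x=(\log n)^2$. We use polynomially many events, each of which fails with probability at most $n^{O(1)}e^{-cx}$, and we work on their intersection.

The two-sided observations have density
$$\lambda(s,t)\{F_0(t)-F_0(s)\}\lesssim t-s.$$
The left- and right-censored observations have densities $\lambda_-F_0$ and $\lambda_+(1-F_0)$.

*Step 1: counts and singular values.* The expected number of endpoints in an interval of length $\epsilon^3$ is $O(1)$. The expected number of two-sided observations inside an interval of length $v$ is $O(nv^3)$. Chernoff's bound, applied to intervals with ends at multiples of $\epsilon^3$, gives (K5) with $\kappa=O(x)$.

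Since all densities are bounded, we may also assume that the grid points are at least $e^{-x}$ from each other and from $0$ and $1$. This gives the first part of (K4), and it gives $F_0(A_i)\gtrsim e^{-x}$.

A count matrix $\mathbf A$ in (K6) is a sum of $n$ independent matrices, each of which is zero or has a single entry equal to one. Let $v$ be its largest expected row or column sum, so that $v\lesssim nu(h|P'|+h'|P|)$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives
$$P(\|\mathbf A-E\mathbf A\|\ge t)\le2n\exp\left(-\frac{t^2/2}{v+2t/3}\right).$$
So we may assume $\|\mathbf A-E\mathbf A\|\lesssim\sqrt{vx}+x$.

The function $F_0(t)-F_0(s)$ is a sum of two products. By the definition of $\rho_n$, the matrix $E\mathbf A$ differs from one of rank at most $2\rho_n$ by a matrix whose entries have absolute sum at most $1$. Thus (K6) holds with $\kappa=O(\rho_n+x)$.

*Step 2: the two-sided score at $F_0$.* Put $\omega_i^0=1/\max\{F_0(A_i),\epsilon(A_i)\}$. Let $\sum^I$ denote a sum over two-sided observations with an endpoint in block $I$. We claim that

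$$\sum\nolimits^I\{\epsilon(A_i)\omega_i^0\}^2\lesssim x.\tag{3.1}$$

To compute the mean, fix the endpoint $t\in I$ and integrate over the other endpoint $s$. Where the tolerance at $s$ is at most $\epsilon_I$, the integral is
$$\lesssim\int_0^1\min\{|t-s|,\ \epsilon_I^2/|t-s|\}\,ds\lesssim\epsilon_I^2\log n.$$
The remaining $s$ lie in end blocks $I'$, and they contribute $\lesssim\sum_{I'}|I'|\epsilon_{I'}\lesssim\epsilon^2$. Since $n|I|\epsilon_I^2\le8$, the mean of the sum is $O(\log n)$. Its terms lie in $[0,1]$, so (3.1) follows from Chernoff's bound.

Every inspection ends one interval and begins another. Hence, for almost every $t$,
$$\lambda_-(t)+\int_0^t\lambda(s,t)\,ds=\lambda_+(t)+\int_t^1\lambda(t,s)\,ds .$$
Let $J\subset I$ have ends at multiples of $\epsilon^3$. With weights $1/F_0(A_i)$, the two-sided sum in (2.4) would therefore have mean $n\int_J(\lambda_+-\lambda_-)$.

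For fixed $t\in I$, the weight $\omega_i^0$ differs from $1/F_0(A_i)$ only for a set of $s$ of measure $O(\epsilon_I)$. Using $\omega_i^0$ thus changes the mean by $O(n|I|\epsilon_I)=O(1/\epsilon_I)$. The terms are bounded by $1/\epsilon_I$, and the calculation for (3.1) bounds their total variance by $O(\epsilon_I^{-2}\log n)$. Bernstein's inequality gives

$$\left|\sum_{\text{two-sided}}\omega_i^0\{I_J(R_i)-I_J(L_i)\}-n\int_J(\lambda_+-\lambda_-)\right|\lesssim x/\epsilon_I.\tag{3.2}$$

By the endpoint counts of Step 1, this extends to all intervals $J\subset I$.

*Step 3: the one-sided score.* Let $z\in[\epsilon,1]$ be a power of two, and put $\pi=F_0\pm z/2$. Let $J$ be an interval on which $z/4\le\pi\le1-z/4$. Define
$$T=\sum_{\text{left cens.}}\frac{I_J(R_i)}{\pi(R_i)}-\sum_{\text{right cens.}}\frac{I_J(L_i)}{1-\pi(L_i)},\qquad v=n\int_J\left(\frac{\lambda_-}{\pi}+\frac{\lambda_+}{1-\pi}\right).$$
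Then $ET=n\int_J(\lambda_--\lambda_+)\mp zv/2$. The terms of $T$ are bounded by $4/z$. Their total variance is at most $3v$, because $F_0\le3\pi$ and $1-F_0\le3(1-\pi)$ on $J$.

Bernstein's inequality bounds the deviation by $O(\sqrt{vx}+x/z)$, which is at most $zv/4+O(x/z)$. By (D2), $v\gtrsim n|J|$. So for some $c>0$,

$$\pm\left\{T-n\int_J(\lambda_--\lambda_+)\right\}\le O(x/z)-cn|J|z.\tag{3.3}$$

We obtain this first for intervals with ends at multiples of $\epsilon^3$. A general $J$ exceeds such a subinterval by at most two pieces of length $\epsilon^3$, and these cost a further $O(x/z)$.

*Step 4: references close to $F_0$.* Let $F^*$ be any distribution function, possibly depending on the data, with $|F^*-F_0|\le b\epsilon$ on $[0,1]$ for some $b\ge1$. Suppose also that $F^*(A_i)\gtrsim e^{-x}$ for all $i$. We show that it satisfies (K1)–(K3) for every power of two $\kappa\ge(b\log n)^C$.

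Condition (K1) follows from (D1). Since $\epsilon(A_i)\ge\epsilon$, we have
$$\omega_i\le3b\,\omega_i^0,\qquad|\omega_i-\omega_i^0|\le6b^2\epsilon(\omega_i^0)^2 .$$
A short interval has $\epsilon(A_i)\omega_i^0\ge1/(3b)$, so (3.1) gives (K2). It also gives
$$\sum\nolimits^I|\omega_i-\omega_i^0|\lesssim b^2x\epsilon/\epsilon_I^2\le b^2x/\epsilon_I .$$
Hence (3.2) holds for the weights $\omega_i$, with an extra factor $b^2$.

Suppose that $z\ge4b\epsilon$ and $0<F^*+z<1$ on $J$. Then $\pi=F_0+z/2$ lies in $[z/4,1-z/4]$ on $J$, and $\pi\le F^*+z$. So the one-sided part of $S_z(J)$ is at most $T$. When we add (3.2) and (3.3), the integrals of $\lambda_+-\lambda_-$ cancel, leaving
$$S_z(J)\le O(b^2x/\epsilon_I+x/z)-cn|J|z .$$
The other sign is symmetric. This proves (K3).

*Step 5: the computed reference.* Apply Step 4 first to $F_0$ itself. Then apply Lemma 3 with reference $F_0$, with $G=\hat F$, and with $r=\kappa^{C_1}$. If $\hat F$ were outside the band, truncation would increase its log likelihood by more than $1$, which is impossible. So $|\hat F-F_0|\le(\log n)^C\epsilon$ on the interior blocks.

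The path $F^*$ constructed in Section 2.3 therefore satisfies $|F^*-F_0|\le(\log n)^C\epsilon$ on $[0,1]$, with a larger $C$. A second application of Step 4 gives (K1)–(K3) for it.

Finally, the cells charged by $F^*$ are among the two outer cells, the cells ending at multiples of $\epsilon$, and the cells that received a unit because some $A_i$ had no mass. Such an $A_i$ has $F^*(A_i)\le n/N<\epsilon$, so it is short. Hence (K2) gives the second part of (K4), after enlarging $\kappa$. All six conditions now hold for some $\kappa\le(\rho_n\log n)^C$. ∎

We close with the limits of the result. The running time is quasi-polynomial, and we have not proved a polynomial bound. The constant $C$ has not been optimized, and the sampler is not proposed as a practical substitute for Gibbs sampling. For right-censored data, the scheme of Doss and Huffer (2003) is much faster, and it allows uncensored observations and unbounded $\Theta$, which Theorem 1 does not treat. We do not know whether a polynomial bound holds in the setting of Corollary 1, or whether (D1) can be dropped.
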